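# Quadratic Maximization and an Oracle-Optimal Relaxation for Every Positive Semidefinite Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider maximizing $x^TQx$ subject to $(x_1^2,\dots,x_n^2)\in\mathcal F$, where $Q$ is positive semidefinite and $\mathcal F$ is a compact convex set given by an oracle. For each individual matrix $Q$ we determine the best performance ratio that can be guaranteed for all $\mathcal F$, up to an additive $\epsilon$ and a polynomial change in the number of oracle calls. It is the gap of the semidefinite relaxation strengthened by a bound on the second eigenvalue.

A single deterministic algorithm, running in time $(N/\epsilon)^{O(1/\epsilon^2)}\mathrm{poly}(n)$, computes an upper bound on the optimum and feasible magnitudes $|x_i|$. These come within $\epsilon$ of the ratio of every randomized method with $N$ oracle calls, even one that is designed for $Q$ and has unlimited computing power. Suitable signs are obtained from one run of the competing method on an explicit set. No complexity assumption is used. For explicitly given polytopes we prove a weaker lower bound, valid for every sequence of such matrices of polynomial encoding length, assuming $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$.

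**Key words:** Quadratic programming, semidefinite relaxation, oracle complexity, optimal approximation.

**AMS subject classification:** 90C20, 90C22, 90C26, 90C60.

## 1 Introduction

After the work of Goemans and Williamson [14], semidefinite relaxation was soon applied to quadratic maximization under convex constraints on the squared variables; see Nesterov [17] and Ye [24]. The guarantees in this theory depend on the matrix $Q$ alone and hold for all convex constraints. Nesterov obtained the ratio $2/\pi$ for $Q\succeq0$. Zhang [25] obtained $0.87856\ldots$ when the off-diagonal entries are also nonpositive, and exactness when they are nonnegative. Behind these results lies a general question. *Given $Q$, what is the best ratio that can be guaranteed for all convex constraints, and which relaxation attains it?*

Existing optimality theorems concern the worst matrix in a class. Raghavendra [20] showed that a semidefinite relaxation is optimal for every constraint satisfaction problem under the Unique Games Conjecture. Proofs of that conjecture and of optimal hardness for maximum cut have recently been announced [18, 19]. Briët, Regev and Saket [8] proved that improving $2/\pi$ is $\mathcal{NP}$-hard. Raghavendra and Tan [21] and Ghoshal and Lee [13] related globally uncorrelated semidefinite solutions to hardness under cardinality constraints. Bhattiprolu, Lee and Naor [6] studied which convex bodies admit a constant ratio for all quadratic forms. These results do not say what is possible for a particular $Q$. Nor is the usual relaxation always the answer, since it can be improved when $Q$ has low rank.

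This paper answers the question for every positive semidefinite $Q$ when the constraints are given by an oracle. There are two steps. First, with $2^{O(k)}$ convex programs we find a relaxed solution that is essentially as good as the true optimum and whose second eigenvalue, after scaling, is at most $1/k$. Second, we show that any method with $2^{o(k)}$ oracle calls can be turned into a procedure that rounds all such solutions with essentially the same ratio. Thus the same relaxation is optimal for all matrices at once. We do not give an efficient universal rule for choosing the signs. What we prove is that the signs cost only one run of whichever method is being compared with ours.

Several ideas have earlier sources. Removing global correlation by enumeration or conditioning appears in [2, 4, 21], with singly exponential implementations in [4, 16] and an analogue for measures in [9]. Hiding a random point outside a convex body is the classical way to prove oracle lower bounds for radii; see [7, 6]. Characterizations of query complexity in a similar spirit are known for statistical queries [11]. The use of two-prover games for quadratic programming appears in [5]. Our contribution is a branching rule and a lower bound that meet for every matrix.

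We use the following notation. Products, squares and square roots of vectors are taken componentwise, and $e$ is the vector of ones. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ is the Frobenius norm. For symmetric $X$, its positive part is $X_+$ and its second largest eigenvalue is $\lambda_2(X)$. We put $\langle X,Y\rangle=\mathrm{tr}(XY)$, $h_{\mathcal F}(a)=\max_{y\in\mathcal F}a^Ty$ and $\mathrm{sign}(0)=1$.

## 2 Quadratic maximization with a given matrix

Let $n\ge2$, and let $\mathcal F\subseteq\Re^n_+$ be nonempty, compact and convex. The problem and its usual relaxation are

$$\begin{array}{lll}(QP)&\text{maximize}&x^TQx\\&\text{subject to}&x^2\in\mathcal F\end{array}\qquad\qquad\begin{array}{lll}(R)&\text{maximize}&\langle Q,Z\rangle\\&\text{subject to}&\mathrm{diag}(Z)\in\mathcal F,\ Z\succeq0.\end{array}$$

Their optimal values are $v(QP)$ and $v(R)$. For $Q\succeq0$, Nesterov's theorem [17] (see also [25, Section 2]) gives $v(QP)\ge\frac2\pi v(R)$. The best value available with prescribed magnitudes is

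$$\phi_Q(y)=\max\{x^TQx:\ x^2=y\},$$

so that $v(QP)=\max_{y\in\mathcal F}\phi_Q(y)$.

**Definition 2.1** *A* method for $Q$ *is a randomized procedure that always returns a feasible point of $(QP)$ and has access to $\mathcal F$ through two kinds of calls.*

- *An optimization call submits $a$ and receives a maximizer of $a^Ty$ over $\mathcal F$.*
- *A separation call submits $z$ and receives either a confirmation that $z\in\mathcal F$ or a vector $a$ with $a^Tz>h_{\mathcal F}(a)$.*

*The procedure may depend on $Q$ in any way, and its other computations are free. It has* ratio *$\rho\in[0,1]$ if $E[x^TQx]\ge\rho\,v(QP)$ for every $\mathcal F$ and every correct oracle. The supremum of the ratios of methods with at most $N$ calls is denoted by $\alpha_N(Q)$.*

Our own algorithm uses only optimization calls, and all of its work is counted. Running times refer to real arithmetic, with square roots and spectral decompositions computed exactly at polynomial cost. The main result is the following.

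**Theorem 2.1** *There is a deterministic algorithm that, given $Q\succeq0$, an oracle for $\mathcal F$, $N\ge1$ and $0<\epsilon\le1/10$, runs in time $(N/\epsilon)^{O(1/\epsilon^2)}\mathrm{poly}(n)$ and returns $y\in\mathcal F$ and a number $U$ with*

$$(\alpha_N(Q)-\epsilon)\,U\ \le\ \phi_Q(y)\ \le\ v(QP)\ \le\ U.$$

*Moreover, take any method for $Q$ with ratio $\rho$ and at most $N$ calls. One run of it on an explicit convex set, with no further access to $\mathcal F$, yields $x$ with $x^2=y$ and $E[x^TQx]\ge(\rho-\epsilon)U$.*

In particular, for fixed $\epsilon$, the ratio of any method with polynomially many calls is matched within $\epsilon$ by a bound computable in polynomial time.

To describe $\alpha_N(Q)$ we first fix the scale. Call an instance *normalized* if $\|Q\|\le1$ and $e^Ty\le1$ on $\mathcal F$. If $D$ is a positive diagonal matrix, a change of variables turns a method for $Q$ into a method for $DQD$ with the same ratio and number of calls.

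**Lemma 2.1** *Let $Q\succeq0$. In time $\mathrm{poly}(n)$ one can either detect that $v(QP)=0$, or rescale the variables and the objective to obtain a normalized instance with matrix $DQD$ and optimal value at least $3/5$.*

**Proof.** Compute $\max_{\mathcal F}y_i$ for each $i$, and set aside the coordinates where this is zero. If $Q$ vanishes on the remaining coordinates, then $v(QP)=0$. Otherwise scale so that these maxima, and the largest remaining $q_{ii}$, equal one. Random signs show that $v(QP)\ge1$, and clearly $v(R)\le n^2$.

Let $W$ be the diagonal matrix with diagonal $w$. Semidefinite duality and the minimax theorem give

$$v(R)=\max_{y\in\mathcal F}\ \inf_{W\succeq Q}w^Ty=\inf_{W\succeq Q}h_{\mathcal F}(w).$$

Since $0\le w_i\le h_{\mathcal F}(w)$, we may impose $w\le3n^2e$. The resulting feasible set contains a unit ball, and the oracle supplies subgradients of $h_{\mathcal F}$. As $\pi/2<5/3$, the ellipsoid method [15] finds $W\succ Q$ with $h_{\mathcal F}(w)\le\frac53v(QP)$.

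Give the discarded coordinates weights large enough that $W\succ Q$ still holds. This does not change $h_{\mathcal F}(w)$. Finally put $D=W^{-1/2}$, substitute $x=\sqrt{h_{\mathcal F}(w)}\,D\tilde x$, and divide the objective by $h_{\mathcal F}(w)$. $\square$

For a normalized instance and $k\ge1$, consider

$$\begin{array}{lll}(R_k)&\text{maximize}&\langle Q,Z\rangle\\&\text{subject to}&\mathrm{diag}(Z)\in\mathcal F,\ Z\succeq0\\&&\lambda_2(Z)\le1/k.\end{array}$$

This is $(R)$ for $k\le2$, and it becomes $(QP)$ for $k=\infty$. For $0\ne Q\succeq0$ define its gap by

$$\rho_k(Q)=\inf\frac{\phi_{DQD}(\mathrm{diag}(Z))}{\langle DQD,Z\rangle},$$

where $D$ ranges over positive diagonal matrices and $Z$ over positive semidefinite matrices, subject to

$$\|DQD\|\le1,\qquad\mathrm{tr}\,Z\le1,\qquad\lambda_2(Z)\le1/k,\qquad\langle DQD,Z\rangle\ge1/2.\tag{2.1}$$

This quantity involves neither $\mathcal F$ nor any model of computation. It determines the best ratio at every number of calls, up to $\epsilon$ and a polynomial change in that number.

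**Theorem 2.2** *Let $0\ne Q\succeq0$, $k\ge1$ and $0<\epsilon\le1/10$. Then, with a polynomial independent of $Q$,*

*(a) $\alpha_N(Q)\ge\rho_k(Q)-\epsilon$ if $N\ge2^{16k}\,\mathrm{poly}(n,k,1/\epsilon)$;*

*(b) $\alpha_N(Q)\le\rho_k(Q)+\epsilon$ if $1\le N\le\frac{\epsilon^2}{1600}\exp(\epsilon^2k/288)$.*

Both theorems are proved at the end of Section 4.

## 3 A relaxation with bounded second eigenvalue

Problem $(R_k)$ is not convex, and we do not solve it to optimality. It suffices to find a feasible point that competes with the optimum of $(QP)$.

**Theorem 3.1** *For a normalized instance with any symmetric $Q$, and for $k\ge1$ and $0<\delta\le1$, one can find in time $2^{16k}\mathrm{poly}(n,k,1/\delta)$ a feasible solution $Z$ of $(R_k)$ with $\langle Q,Z\rangle\ge v(QP)-\delta$.*

We need a standard fact about convex programs. Let $\mathcal K$ be the feasible set of $(R)$. It is contained in $\mathcal S=\{Z\succeq0:\mathrm{tr}\,Z\le1\}$.

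**Lemma 3.1** *Let $f$ be concave on $\mathcal S$ with a gradient computable in polynomial time. Suppose that $|f|$ and the Lipschitz constants of $f$ and $\nabla f$ are at most $L$. Then a point of $\mathcal K$ with value at least $\max_{\mathcal K}f-\eta$ can be found in time $\mathrm{poly}(n,L,1/\eta)$.*

**Proof.** Apply the conditional gradient method [12] to $f(Z)-K\|\mathrm{diag}(Z)-y\|^2$ on $\mathcal S\times\mathcal F$. Each iteration takes one eigenvector computation and one optimization call. After $O((L+K)/\eta)$ iterations we have

$$f(Z)\ge\max_{\mathcal K}f-\eta/2,\qquad\|\mathrm{diag}(Z)-y\|^2\le(2L+\eta)/K.$$

Write $Z=V^TV$. Rescale the columns of $V$ to the lengths $\sqrt{y_i}$, choosing any direction for a zero column. The new Gram matrix $Z'$ lies in $\mathcal K$, and

$$\|Z'-Z\|_F\le2\|\sqrt y-\sqrt{\mathrm{diag}(Z)}\|\le2n^{1/4}\|y-\mathrm{diag}(Z)\|^{1/2}.$$

A polynomially large $K$ makes the additional loss at most $\eta/2$. $\square$

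**Proof of Theorem 3.1:**

Put $\theta=1/(2k)$ and $M=2/\theta^2$. We build a tree whose nodes are vectors $m\in\Re^n$, with root $m=0$.

*The program at a node.* Let $P$ be the orthogonal projector onto $m^\perp$, and set

$$B(Z)=(PZP-\theta I)_+,\qquad f(Z)=\langle Q,Z\rangle-M\|B(Z)\|_F^2.$$

The range of $B(Z)$ lies in $m^\perp$. The function $f$ is concave, and its gradient $Q-2MB(Z)$ has Lipschitz constant $2M$. Use Lemma 3.1 to find $Z_m\in\mathcal K$ within $\delta^2/(8M)$ of the maximum, and write $B=B(Z_m)$. Then

$$\langle Q-2MB,\ Z-Z_m\rangle\le\delta\qquad\text{for all }Z\in\mathcal K.\tag{3.1}$$

Indeed, $\|Z-Z_m\|_F^2\le2$. If (3.1) failed, moving a fraction $\delta/(4M)$ of the way to $Z$ would increase $f$ by more than $\delta^2/(8M)$.

*The children of a node.* Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $B$, in order of decreasing eigenvalue. Take every integer $d$ with $1\le d\le\mathrm{rank}\,B$ and $\|m\|^2+\theta d/2\le1$. For every nonzero $z\in\mathbb Z^d$ with $\|z\|^2\le9d/4$, create the child

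$$m'=m+\sqrt{\theta d/2}\;u,\qquad u=\frac1{\|z\|}\sum_{j=1}^dz_ju_j.$$

Since $u\perp m$, we have $\|m'\|^2=\|m\|^2+\theta d/2$. Hence the numbers $d$ along a path sum to at most $4k$. The number of choices of $z$ for a given $d$ is at most

$$\exp(9d/16)\Big(\sum_{j\in\mathbb Z}\exp(-j^2/4)\Big)^d\le\big(\exp(9/16)(1+\sqrt{4\pi})\big)^d<8^d.$$

There are $2^{s-1}$ sequences of positive integers with sum $s$. The tree therefore has at most $1+\sum_{1\le s\le4k}2^{s-1}8^s\le2^{16k}$ nodes. Among the matrices $Z_m$ with $\lambda_2(Z_m)\le1/k$, return one with the largest objective value.

*Correctness.* Fix an optimal solution $x$ of $(QP)$, so that $\|x\|\le1$. Call a node *good* if $x^Tm\ge\|m\|^2$. The root is good. Choose a good node $m$ of largest norm. We claim that

$$x^TBx\le\theta\,\mathrm{tr}\,B.\tag{3.2}$$

Suppose not. Let $\Pi_d$ be the projector onto the span of $u_1,\dots,u_d$. The matrix $B$ is a nonnegative combination of the $\Pi_d$ with $d\le\mathrm{rank}\,B$, so $\|\Pi_dx\|^2>\theta d$ for one such $d$.

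Scale the coordinate vector of $\Pi_dx$ to length $\sqrt d$, and round it to a nearest integer vector $z$. The rounding error is at most $\sqrt d/2$. Thus $z\ne0$, $\|z\|^2\le9d/4$, and the corresponding $u$ makes an angle of at most $\pi/6$ with $\Pi_dx$. It follows that

$$x^Tu\ge\sqrt{3\theta d/4}\ge\sqrt{\theta d/2},\qquad x^Tm'\ge\|m\|^2+\theta d/2=\|m'\|^2.$$

The last inequality forces $\|m'\|\le1$. So $m'$ is a good child of larger norm, a contradiction. This proves (3.2).

Now take $Z=xx^T$ in (3.1), and use $\langle B,Z_m\rangle=\theta\,\mathrm{tr}\,B+\|B\|_F^2$. Together with (3.2) this gives

$$v(QP)+2M\|B\|_F^2\le\langle Q,Z_m\rangle+\delta.$$

Hence $Z_m$ has the required objective value. Also $2M\|B\|_F^2\le3$, so $\|B\|\le\theta$ and $PZ_mP\preceq2\theta I$. The Courant–Fischer formula yields $\lambda_2(Z_m)\le2\theta=1/k$. $\square$

## 4 Optimality of the relaxation

We now show that every method with few calls contains a rounding procedure for $(R_k)$. Throughout this section and the next, assume that

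$$\|Q\|\le1,\qquad Z\succeq0,\qquad\mathrm{tr}\,Z\le1,\qquad\lambda_2(Z)\le1/k,\qquad y=\mathrm{diag}(Z).\tag{4.1}$$

Splitting off the leading eigenvector, write $Z=\mu\mu^T+C$ with $0\preceq C\preceq I/k$. For $0<r\le1$ let

$$\mathcal G=\{z\in\Re^n_+:\ \|\sqrt z-\sqrt y\|\le r\}.$$

This set is compact. It is convex because each function $z_i-2\sqrt{y_iz_i}+y_i$ is convex. Linear optimization over it is a diagonal trust region problem in the variables $\sqrt{z_i}$.

If $x^2\in\mathcal G$ and $\hat x=\mathrm{sign}(x)\sqrt y$, then $\|x-\hat x\|\le r$ and $\|x+\hat x\|\le3$. Consequently

$$|x^TQx-\hat x^TQ\hat x|\le3r.\tag{4.2}$$

**Theorem 4.1** *Assume (4.1), and let $0<\eta\le1$. Suppose that a method for $Q$ has ratio $\rho$ and makes at most $N\ge1$ calls, where*

$$k\ge72\,\eta^{-2}\ln(400N/\eta^2).$$

*Run it on $\mathcal G$ with $r=\eta/6$, and let $x$ be its output. Then $\hat x=\mathrm{sign}(x)\sqrt y$ satisfies*

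$$E[\hat x^TQ\hat x]\ge\rho\langle Q,Z\rangle-\eta.$$

The proof rests on a lemma. Let $\xi$ be Gaussian with mean $\mu$ and covariance $C$, so that $E[\xi\xi^T]=Z$. The point $\xi^2$ may lie far outside $\mathcal G$, but no fixed linear function is likely to detect this.

**Lemma 4.1** *For every $a\in\Re^n$,*

$$\Pr\{a^T\xi^2>h_{\mathcal G}(a)\}\le\exp(-kr^2/2).$$

**Proof.** We use Talagrand's transportation inequality [23]. It states that a law with relative entropy $H$ with respect to the standard Gaussian law can be coupled with that law at mean squared distance at most $2H$.

Write $\xi=\mu+C^{1/2}g$ with $g$ standard Gaussian, and suppose that the event has probability $p>0$. The law of $g$ conditioned on it has relative entropy $\ln(1/p)$. Hence $\xi$ can be coupled with a vector $\xi'$ having the conditioned law so that

$$E\|\xi-\xi'\|^2\le\frac2k\ln(1/p).$$

Put $z=E[(\xi')^2]$. The triangle inequality in $L^2$, applied to each coordinate, gives

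$$\|\sqrt z-\sqrt y\|^2\le E\|\xi-\xi'\|^2.$$

On the other hand $a^Tz>h_{\mathcal G}(a)$, so $z\notin\mathcal G$. Therefore $r^2<\frac2k\ln(1/p)$. $\square$

**Proof of Theorem 4.1:**

Fix an oracle for $\mathcal G$. Draw $\xi$ independently of the random choices of the method, and let $\mathcal G_\xi$ be the convex hull of $\mathcal G$ and $\xi^2$. Equip $\mathcal G_\xi$ with an oracle that repeats the answer for $\mathcal G$ whenever that answer is correct for $\mathcal G_\xi$.

Let $x$ and $x'$ be the outputs on $\mathcal G$ and $\mathcal G_\xi$, with the same random choices. Since $\xi$ is feasible for $\mathcal G_\xi$,

$$E[(x')^TQx']\ge\rho\,E[\xi^TQ\xi]=\rho\langle Q,Z\rangle.\tag{4.3}$$

Consider the run on $\mathcal G$, which does not depend on $\xi$. A confirmation of membership is always correct for $\mathcal G_\xi$. Every other call involves a vector $a$, either submitted or received, and its answer is correct for $\mathcal G_\xi$ whenever $a^T\xi^2\le h_{\mathcal G}(a)$. By Lemma 4.1 the two runs coincide except with probability

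$$\beta\le N\exp(-kr^2/2)\le\eta^2/400.$$

We always have $\|x\|^2\le4$ and $\|x'\|^2\le4+\|\xi\|^2$. Moreover $E[\xi_i^4]\le3y_i^2$, and hence $E\|\xi\|^4\le3$. By the Cauchy–Schwarz inequality,

$$E[(x')^TQx'-x^TQx]\le8\beta+\sqrt{3\beta}\le10\sqrt\beta\le\eta/2.$$

By (4.2), passing from $x$ to $\hat x$ loses at most another $3r=\eta/2$. The theorem follows from (4.3). $\square$

**Proof of Theorem 2.1:**

If $v(QP)=0$, return any $y\in\mathcal F$ and $U=0$. Otherwise normalize by Lemma 2.1. Put $\delta=\eta=\epsilon/4$ and $k=72\eta^{-2}\ln(400N/\eta^2)$, so that $2^{16k}=(N/\epsilon)^{O(1/\epsilon^2)}$. Compute $Z$ by Theorem 3.1, and let

$$y=\mathrm{diag}(Z),\qquad U=\langle Q,Z\rangle+\delta.$$

Then $y\in\mathcal F$ and $U\ge v(QP)\ge3/5$. For any method with ratio $\rho$ and at most $N$ calls, Theorem 4.1 gives

$$\phi_Q(y)\ge E[\hat x^TQ\hat x]\ge\rho U-\epsilon/2\ge(\rho-\epsilon)U.$$

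Take the supremum over methods and undo the scaling. $\square$

**Proof of Theorem 2.2:**

For (a), we may assume $v(QP)>0$. Normalize, and apply Theorem 3.1 with $\delta=\epsilon/2$. The resulting $Z$ has value at least $3/5-\delta\ge1/2$, so (2.1) holds. Choosing the best signs for $\mathrm{diag}(Z)$ takes no oracle calls. It gives a value of at least

$$\rho_k(Q)(v(QP)-\delta)\ge(\rho_k(Q)-\epsilon)v(QP).$$

For (b), take any $D$ and $Z$ satisfying (2.1), and any method with ratio $\rho$ and at most $N$ calls. Theorem 4.1, applied to $DQD$ with $\eta=\epsilon/2$, gives

$$\phi_{DQD}(\mathrm{diag}(Z))\ge\rho\langle DQD,Z\rangle-\epsilon/2\ge(\rho-\epsilon)\langle DQD,Z\rangle.$$

Hence $\rho\le\rho_k(Q)+\epsilon$. $\square$

Theorems 3.1 and 4.1 do not require $Q\succeq0$. For a normalized instance with indefinite $Q$ they give the same comparison with an additive error. Positive semidefiniteness was used only to convert that error into a relative one.

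## 5 Quadratic maximization with explicit linear restrictions

A lower bound for individual matrices persists when $\mathcal F$ is written down in full, although it is quantitatively weaker. By an *explicit polytope* we mean a polytope given by a list of linear inequalities, possibly with auxiliary variables.

**Theorem 5.1** *For every $0<\eta\le1$ there is a constant $c$ with the following property. Given $Q$ and $Z$ satisfying (4.1), and a 3SAT formula of length $\ell\ge2$ with $\ell^c\le k$, one can construct from Gaussian samples, in time $\mathrm{poly}(n,\ell)$, an explicit polytope $\mathcal F\subseteq\Re^n_+$ containing $y$. With probability at least $3/4$,*

*(a) if the formula is satisfiable, then $v(QP)\ge\langle Q,Z\rangle-\eta$;*

*(b) if it is not, then $v(QP)\le\phi_Q(y)+\eta$.*

**Proof.** Coordinates with $y_i=0$ vanish throughout the construction, and we omit them. Put $s=\eta^2/243$.

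The PCP theorem [3] and parallel repetition [22] convert the formula, in polynomial time, into the following game. There is a bipartite graph whose right vertices $v=1,\dots,p$ all have the same positive degree. The two sides have label sets of constant size. Each edge $(u,v)$ carries a map $\pi_{uv}$, and is satisfied when $\pi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $s$.

*The polytope.* Write $j=(v,b)$ for a right vertex with a label. Introduce nonnegative variables $\tau\le1$, $\omega_{ua}$ and $\nu_j$, subject to

$$\sum_a\omega_{ua}=\tau\quad\text{for all }u,\qquad\sum_{a:\,\pi_{uv}(a)=b}\omega_{ua}=\nu_{(v,b)}\quad\text{for all edges }(u,v)\text{ and all }b.$$

For $v<v'$ introduce also a nonnegative array $\nu_{(v,b),(v',b')}$ with row sums $\nu_{(v,b)}$ and column sums $\nu_{(v',b')}$. Sums over $j<j'$ below refer to these pairs.

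Draw independent Gaussian vectors $\zeta_j$ with mean zero and covariance $C$. Let $\mathcal F$ consist of all nonnegative vectors of the form

$$z=(1-\tau)y+\tau\mu^2+\frac2{\sqrt p}\sum_j\nu_j\,\mu\zeta_j+\frac1p\sum_j\nu_j\,\zeta_j^2+\frac2p\sum_{j<j'}\nu_{jj'}\,\zeta_j\zeta_{j'}.\tag{5.1}$$

Taking $\tau=0$ shows that $y\in\mathcal F$.

*Case (a).* A labeling $b(\cdot)$ that satisfies all edges gives a zero-one solution with $\tau=1$. For this solution $z=\xi^2$, where

$$\xi=\mu+p^{-1/2}\sum_v\zeta_{(v,b(v))}.$$

The vector $\xi$ is Gaussian with mean $\mu$ and covariance $C$. Thus $\xi^TQ\xi$ has mean $\langle Q,Z\rangle$ and variance

$$2\,\mathrm{tr}(QCQC)+4\mu^TQCQ\mu\le4/k.$$

For large $c$, Chebyshev's inequality proves (a).

*Case (b).* If $\tau>0$, label the vertices independently according to $\omega/\tau$ and $\nu/\tau$. The expected fraction of satisfied edges is $\sum_j\nu_j^2/(p\tau^2)$. Hence $\sum_j\nu_j^2\le ps$, which also holds when $\tau=0$.

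Rewrite (5.1) as $z-y=\sum_{t=1}^T\kappa_tf_t$. Here $T\le\mathrm{poly}(\ell)$, and the vectors $f_t$ are

$$\mu\zeta_j,\qquad\zeta_j^2-\mathrm{diag}(C),\qquad\zeta_j\zeta_{j'},$$

with respective coefficients $2\nu_j/\sqrt p$, $\nu_j/p$ and $2\nu_{jj'}/p$. In a nonnegative array, the sum of the squared entries is at most the sum of the squared row sums. Therefore

$$\|\kappa\|^2\le4s+s+4s=9s.\tag{5.2}$$

Consider the Gram matrix $\Gamma_{tt'}=\sum_if_{ti}f_{t'i}/y_i$. For fixed $i$, the variables $f_{ti}$ are multiples of distinct Hermite polynomials in the independent Gaussians $(\zeta_{ji})_j$. They are thus orthogonal, and direct computation gives

$$E[f_{ti}^2]\le2y_i^2,\qquad E[f_{ti}^4]\le60\,y_i^2C_{ii}^2.$$

So $E[\Gamma]$ is diagonal with entries at most 2.

Fix $t,t'$ and put $X_i=f_{ti}f_{t'i}/y_i$, so that $E[X_i^2]\le60C_{ii}^2$. Terms with $C_{ii}=0$ vanish. For the others, the standardized vectors $(\zeta_{ji})_j$ and $(\zeta_{jh})_j$ have cross-covariance $\varrho I$, where $\varrho=C_{ih}/\sqrt{C_{ii}C_{hh}}$. Hermite components of degree $d$ are correlated through the factor $\varrho^d$. Hence

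$$|\mathrm{Cov}(X_i,X_h)|\le60|\varrho|\,C_{ii}C_{hh}=60|C_{ih}|\sqrt{C_{ii}C_{hh}}.$$

Summing over $i$ and $h$ gives

$$\mathrm{Var}(\Gamma_{tt'})\le60\|C\|_F\,\mathrm{tr}\,C\le60/\sqrt k.$$

For large $c$ it follows that $E\|\Gamma-E[\Gamma]\|_F^2\le60T^2/\sqrt k\le1/4$. So $\|\Gamma\|\le3$ with probability at least $3/4$. In that event (5.2) shows that every $z\in\mathcal F$ satisfies

$$\|\sqrt z-\sqrt y\|^2\le\sum_i\frac{(z_i-y_i)^2}{y_i}=\kappa^T\Gamma\kappa\le27s=(\eta/3)^2.\tag{5.3}$$

Now (4.2) proves (b). $\square$

**Corollary 5.1** *Let $Q_n$ be any sequence of nonzero rational positive semidefinite matrices of order $n$ and encoding length $\mathrm{poly}(n)$. Fix $\gamma>0$ and $0<\epsilon\le1$. Unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, no polynomial-time algorithm computes, for all large $n$ and all rational explicit polytopes $\mathcal F$, a number $V$ with*

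$$(\rho_{n^\gamma}(Q_n)+\epsilon)\,v(QP)\le V\le v(QP).$$

**Proof.** Put $\eta=\epsilon/10$. For formulas of length $\ell$ take $n=\lceil\ell^{c/\gamma}\rceil$ and $k=n^\gamma$. Choose $D$ and $Z$ in (2.1) attaining $\rho_k(Q_n)$ within $\eta$, and apply Theorem 5.1 to $DQ_nD$. The quotient of the bounds in (b) and (a) is at most

$$\frac{\rho_k(Q_n)+3\eta}{1-2\eta}\le\rho_k(Q_n)+\frac58\epsilon.$$

Comparing $V$ with a threshold therefore decides satisfiability with probability at least $3/4$.

It remains to pass to finite advice. By the Chernoff and union bounds, there are $O(\ell)$ samples of the family $(\zeta_j)$ whose majority vote is correct for every formula of length $\ell$. We may take their entries to be at most $2^n$ in absolute value. Also $D_{ii}^2q_{ii}\le1$, and we may set $D_{ii}=1$ on zero rows of $Q_n$. In the original variables, the data $y$, $\mu$ and $\zeta_j/\sqrt p$ of (5.1) thus have magnitude at most $2^{\mathrm{poly}(n)}$.

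Round these data to polynomially many bits, keeping $y\ge0$. In case (a), formula (5.1) still gives an exact square, of a vector close to $\xi$. In case (b), every point of the new polytope is close to the positive part of an unrounded vector (5.1), and the bound (5.3) also holds for that positive part. With sufficiently many bits the gap is preserved. The rounded samples, the threshold and $Q_n$ form the advice. $\square$

## 6 OD nonnegative and OD nonpositive matrices

We return to the classes studied in [25]. A matrix is *almost OD-nonnegative* if changes of sign of the variables make all its off-diagonal entries nonnegative. For $0\ne Q\succeq0$, let $\rho_R(Q)$ be the infimum of $v(QP)/v(R)$ over all $\mathcal F$ with $v(R)>0$. Let $Q^{\oplus t}$ denote the direct sum of $t$ copies of $Q$.

**Theorem 6.1** *For $0\ne Q\succeq0$, the following hold.*

*(a) $\rho_k(Q)\ge\max\{\rho_R(Q),\ 1-2\,\mathrm{rank}(Q)/k\}$.*

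*(b) $\rho_t(Q^{\oplus t})\le\rho_R(Q)$.*

*(c) $\rho_R(Q)=1$ if and only if $Q$ is almost OD-nonnegative.*

**Proof.** (a) The first bound follows by taking $\mathcal F$ to be a single point. For the second, take $D$ and $Z=\mu\mu^T+C$ satisfying (2.1), with $0\preceq C\preceq I/k$. We have $\mu^2\le\mathrm{diag}(Z)$, and a convex function on a box is maximized at a vertex. Hence

$$\phi_{DQD}(\mathrm{diag}(Z))\ge\mu^TDQD\mu\ge\langle DQD,Z\rangle-\mathrm{rank}(Q)/k.$$

Divide by $\langle DQD,Z\rangle\ge1/2$.

(b) Normalize any instance with $v(R)>0$ by Lemma 2.1, and let $Z$ solve $(R)$. The matrix $Z^{\oplus t}/t$ has the same trace and objective value as $Z$, and its norm is at most $1/t$. The best signs for its diagonal give at most $v(QP)$.

(c) Sufficiency is [25, Theorem 4.2]. Otherwise the graph of $Q$ contains a cycle with an odd number of negative entries. A shortest such cycle has no chord. Let $i$ be one of its vertices, with neighbors $j$ and $l$.

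Choose $y$ positive on the cycle and zero elsewhere, with $|q_{ij}|\sqrt{y_j}=|q_{il}|\sqrt{y_l}$. Take $y_i$ so small that the two edges at $i$ have the smallest weights $|q_{gh}|\sqrt{y_gy_h}$. Every choice of signs makes at least one edge contribute negatively. For $\mathcal F=\{y\}$ there is therefore an optimal $x$ in which only $(i,j)$ does so, and then $q_{ij}x_j+q_{il}x_l=0$.

Assign the plane vector $(0,\sqrt{y_i})$ to $i$, the vector $x_j(\cos\psi,\sin\psi)$ to $j$, and $(x_h,0)$ to every other $h$. Their Gram matrix is feasible for $(R)$. At $\psi=0$ its value is $v(QP)$, and the derivative of this value is $2q_{ij}x_j\sqrt{y_i}\ne0$. Thus $v(R)>v(QP)$. $\square$

**Corollary 6.1** *Let $0\ne Q\succeq0$ and $0<\epsilon\le1/10$. Every method for $Q^{\oplus t}$ with ratio greater than $\rho_R(Q)+\epsilon$ needs more than $\frac{\epsilon^2}{1600}\exp(\epsilon^2t/288)$ calls.*

**Proof.** At least one call is needed to produce a feasible point. Now combine Theorems 2.2(b) and 6.1(b). $\square$

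There are graph Laplacians for which $\rho_R$ is arbitrarily close to $0.87856\ldots$ [10], and positive semidefinite matrices for which it is arbitrarily close to $2/\pi$ [1]. Improving either ratio by a fixed amount on its whole class therefore requires $2^{\Omega(n)}$ oracle calls. The same number is needed to reach ratios sufficiently close to one on direct sums of any fixed positive semidefinite matrix that is not almost OD-nonnegative. For an individual positive semidefinite matrix, Theorem 2.2 says how far the ratio of $(R)$ can be improved and at what cost.
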